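\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}

\title{Green investors can raise emissions:\\ time-consistent equilibria of a decarbonization game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field game of Lavigne and Tankov, numerical experiments show that green investors lower carbon emissions. We observe that firms would abandon their equilibrium plans if they could revise them, and we ask what green investors achieve when plans are time consistent. We work in the specification of those experiments, with quadratic costs and a lognormal carbon penalty. If the penalty is paid out of dividends, there is a unique equilibrium and the effect is reversed: a greener market has a higher emission rate in every state, and higher expected cumulative emissions at any discount rate not below the growth rate of firm value. This requires no smallness assumption. If the penalty stays outside the share price, as in the original model, but firms cannot commit, we construct an equilibrium with a nonnegative risk premium. In all such equilibria, the impact of green investors is at most of the order of the variance of aggregate productivity, however strong their concern. When this variance is small, they increase expected total emissions. A counterexample shows that, in this second regime, the emission rate need not increase for general parameters.
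\end{abstract}

\section{Introduction}

Investors who worry about the climate transition are expected to lower corporate emissions by making capital more expensive for polluters. Lavigne and Tankov \cite{LT} gave this idea a dynamic form. In their model, a continuum of firms weigh their share price against a random emission penalty, and prices are set by a regular investor and by a green investor who expects the penalty to rise. They prove that the equilibrium exists and is unique. They then find numerically that emissions fall as the green investor becomes larger or more concerned.

Here we ask whether the firms would carry out their plans, and what remains of this effect if they are free to revise them. The plan of \cite{LT} responds to incoming information, but it is selected at time zero. With quadratic costs it has the form
\[
\psi_t=\xi_t\times\frac{\text{market value at $t$ of the output from one unit of emissions}}{\text{penalty rate at $t$}},
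\]
where $\xi_t$ is the stochastic discount factor. The fraction carries the cost of capital. The factor $\xi_t$ appears because output is valued at state prices while the penalty is valued at real-world probabilities. It represents a promise to emit in the scenarios that investors initially value most. A firm that reoptimizes at date $r$ replaces $\xi_t$ with $\xi_t/\xi_r$, so it would not keep this promise.

The factor $\xi_t$ disappears if firms revise their plans continually. It also disappears if the penalty is a cash cost borne by shareholders, in which case no firm wants to revise. We study both regimes in the specification of \cite[Section 4]{LT}. Write $\sigma>0$ for the volatility of aggregate productivity.
\begin{itemize}
\item With a \emph{priced} penalty, the equilibrium is unique. Green investors strictly raise the emission rate at any given date $t<T$, aggregate firm value and penalty level. They also raise expected cumulative emissions, discounted at any rate not below the growth rate of firm value (Theorem \ref{th1}).
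\item With an \emph{unpriced} penalty and no commitment, an equilibrium with a nonnegative risk premium exists. In any such equilibrium, the impact of green investors is $O(\sigma^2)$, uniformly in their size and concern (Theorem \ref{th2}).
\item For these equilibria, in both regimes, we compute the impact to order $\sigma^2$ and show that it is positive. Undiscounted expected emissions therefore rise when $\sigma$ is small (Theorem \ref{th3}). With an unpriced penalty and general parameters, the initial emission rate may fall (Proposition \ref{counter}).
\end{itemize}

The reversal comes from the risk premium. Investors who anticipate a severe penalty anticipate less production, and so expect to bear less productivity risk. They accept a lower premium on productive capital. Its price rises, and firms produce and emit more today.

Proving this for all parameters is harder than the intuition suggests, because current emissions, the risk premium and the price of policy risk all feed back on each other. For Theorem \ref{th1} we find a system of inequalities, combining log-concavity and total positivity, that is preserved by backward induction. In the unpriced regime we have no potential like that of \cite{LT}, and we use a self-improving entropy estimate instead.

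Section \ref{model} presents the model and the notion of equilibrium. Section \ref{solution} states and proves the three theorems. Section \ref{examples} gives two examples that delimit them, and Section \ref{conclusion} concludes.

\paragraph{Related literature}
The cost of capital channel is studied in one period in \cite{HKZ,PST}, and with deterministic emission schedules chosen at time zero in \cite{DTZ}. Our model and market clearing formula come from \cite{LT}. Among later works, \cite{ADGNZ} studies emitting firms facing a regulator, and \cite{DGT} studies a dynamic game between one private firm and a sustainable investor, without a financial market. To our knowledge, the time consistency of the equilibrium of \cite{LT} has not been examined. We treat it by the method of consistent planning of Strotz \cite{Strotz}.

That an anticipated climate policy may raise current emissions is the green paradox of Sinn \cite{Sinn}. The closest economic result is that of Smulders, Tsur and Zemel \cite{STZ}, where the paradox arises without resource scarcity, through household saving. Here there is no saving decision, the law of the policy is held fixed, and only investors' beliefs change. Other mechanisms that make sustainable investing counterproductive appear in \cite{GKS,HS}.

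On the technical side, the propagation of log-concavity through a product formula is due to Brascamp and Lieb \cite{BL}. Log-supermodularity is a standard tool of comparative statics under uncertainty \cite{Athey,KR}. Our argument needs both: the first keeps emissions decreasing in the current penalty, and this allows the second to survive the optimization step.

\section{A decarbonization game with revisable plans}\label{model}

We first recall the market of \cite{LT}. We then solve the problem of a firm that may revise its plan, and define the equilibrium.

\paragraph{Stochastic context and notations}
Fix $T>0$. The space $(\Omega,\cF,\PP)$ carries independent real Brownian motions $B,B^1,B^2$ and an independent pair $(V,E)$ of positive square integrable random variables. Together they generate the completed filtration $(\cF_t)$. The common noise $(B^1,B^2)$ generates $(\cF^0_t)$, and $\E_t$ denotes conditional expectation given $\cF_t^0$. We set
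\[
\cE_t=e^{\sigma B^1_t-\sigma^2t/2},\qquad \cE_{r,t}=\cE_t/\cE_r,\qquad \alpha_t=e^{\gamma B^2_t-\gamma^2t/2},
\]
where $\gamma>0$ and, unless stated otherwise, $\sigma>0$.

\subsection{Firms, investors and prices}

A firm with initial value $V$, emission efficacy $E$ and emission rate $\psi$ has value
\[
\dd V_t=V_t(\mu\dd t+\bar\sigma\dd B_t+\sigma\dd B^1_t)+E\psi_t\dd t,\qquad V_0=V,
\]
where $\mu,\bar\sigma\in\R$. It incurs a penalty at rate $\frac12\alpha_t\psi_t^2$ and pays the terminal dividend
\[
D^\psi=V_T-\frac\beta2\int_0^T\alpha_t\psi_t^2\dd t,\qquad \beta\in\{0,1\}.
\]
The case $\beta=0$ is the unpriced penalty of \cite{LT}. In the priced case $\beta=1$, the penalty is paid by the shareholders and is not rebated to them.

Two investors with exponential utilities trade all $\cF^0_T$-measurable claims. The regular investor uses $\PP$. The green investor uses the density $e^{\lambda B_T^2-\lambda^2T/2}$, with $\lambda\ge0$. Let $1/\gamma^*$ be their total risk tolerance and $\rho$ the green investor's share of it. By \cite[Section 2.3]{LT}, the market clears when the stochastic discount factor is
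\begin{equation}\label{clearing}
\xi=\frac{\exp(\kappa B^2_T-\gamma^*\E_T[D^\psi])}{\E[\exp(\kappa B^2_T-\gamma^*\E_T[D^\psi])]},\qquad \kappa:=\rho\lambda .
\end{equation}
A market is \emph{greener} if $\kappa$ is larger, with $\gamma^*$ and the other parameters unchanged.

Given $\xi$, we write $\dd\Q=\xi\dd\PP$ and $\xi_t=\E_t[\xi]$. A positive $\cF^0_T$-measurable density $\xi$ is \emph{admissible} if
\[
\E[\xi\ln\xi]<\infty,\qquad \E^\Q\Big[\cE_T+\int_0^T\alpha_t^{-1}\cE_{t,T}^2\dd t\Big]<\infty .
\]
The first condition makes the investors' problems well posed. The second gives every plan a price in $[-\infty,\infty)$ when $\beta=1$. We define
\[
p_t=\E^\Q_t[\cE_{t,T}].
\]
One unit of firm value at date $t$ is worth $e^{\mu(T-t)}p_t$ in the market. The inequality $p\le1$ thus means that productive capital earns a \emph{nonnegative risk premium}.

\subsection{The firm problem with revisions}

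At date $r$, the firm maximizes its share price net of the expected unpriced penalty:
\[
J_r(\psi)=\E^\Q[D^\psi\mid\cF_r]-\frac{1-\beta}2\,\E\Big[\int_r^T\alpha_t\psi_t^2\dd t\Bigm|\cF_r\Big].
\]
For $\beta=0$, the criterion of \cite{LT} is $\E[J_0]$. Set
\begin{equation}\label{rule}
\hat\psi_t=\frac{E\,e^{\mu(T-t)}}{\alpha_t}\,p_t .
\end{equation}

\begin{lemma}\label{firm}
Suppose that at date $r$ the firm chooses $\psi$ on $[r,r')$, and that its maximal criterion is finite. Whatever its emissions outside this interval, the optimal choice is $(\xi_t/\xi_r)\hat\psi_t$ if $\beta=0$, and $\hat\psi_t$ if $\beta=1$.
\end{lemma}

\begin{proof}
Solve the linear equation for $V_T$ and condition on $\cF_t$ inside the time integral. The contribution of $[r,r')$ to $J_r$ is
\[
\E\Big[\int_r^{r'}\alpha_t\Big\{\frac{\xi_t}{\xi_r}\hat\psi_t\psi_t-\frac12\Big(1-\beta+\beta\frac{\xi_t}{\xi_r}\Big)\psi_t^2\Big\}\dd t\Bigm|\cF_r\Big].
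\]
It remains to maximize the integrand.
\end{proof}

If $\beta=1$, the plan $\hat\psi$ is optimal at every date. If $\beta=0$, the plan chosen at time zero is $\xi_t\hat\psi_t$, as in \cite{LT}, and it is still optimal at date $r$ only on $\{\xi_r=1\}$. With revision dates $t_k$, the choices in Lemma \ref{firm} do not depend on one another, so backward induction gives $(\xi_t/\xi_{t_k})\hat\psi_t$ on $[t_k,t_{k+1})$. Since $(\xi_t)$ is continuous and positive, these plans converge to $\hat\psi$ uniformly, almost surely, as the mesh tends to zero. We take this limit as the behavior of a firm that cannot commit.

\subsection{Time-consistent equilibrium}

\begin{definition}
A \emph{time-consistent equilibrium}, or simply an equilibrium, is an admissible $\xi$ that satisfies \eqref{clearing} with $\psi=\hat\psi$.
\end{definition}

Introduce the scaled aggregate value $X_t=\gamma^*e^{\mu(T-t)}\E_t[V_t]$, with $X_0=x_0>0$, and
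\[
A_t=A(t,B^2_t),\qquad A(t,b)=\gamma^*\E[E^2]\,e^{2\mu(T-t)+\gamma^2t/2-\gamma b},\qquad K_t=\frac12\int_0^tA_rp_r^2\dd r.
\]
Let $\PP^\kappa$ have density $e^{\kappa B^2_T-\kappa^2T/2}$, and write $\E^\kappa$ for its expectation. The equilibrium condition becomes
\begin{equation}\label{FP}\tag{FP}
\dd X_t=\sigma X_t\dd B^1_t+A_tp_t\dd t,\qquad p_t=\E^\Q_t[\cE_{t,T}],\qquad
\frac{\dd\Q}{\dd\PP^\kappa}=\frac{e^{-X_T+\beta K_T}}{\E^\kappa[e^{-X_T+\beta K_T}]}.
\end{equation}
In particular,
\begin{equation}\label{explicit}
X_{t'}=X_t\cE_{t,t'}+\int_t^{t'}A_rp_r\cE_{r,t'}\dd r,\qquad t\le t'.
\end{equation}
We denote by $\bar X$ the solution of the first equation in \eqref{FP} with $p\equiv1$. It does not depend on $\kappa$, and $0<X\le\bar X$ whenever $0\le p\le1$.

\section{Solution to the time-consistent problem}\label{solution}

We state the three theorems first and prove them in Sections \ref{pf1}--\ref{pf3}.

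\paragraph{Additional notations}
We write $\psi^\kappa$ for the emission rate \eqref{rule} in an equilibrium with parameter $\kappa$. The limit $\sigma\to0$ will be described by
\[
Y_t=x_0+\int_0^tA_r\dd r,\qquad \frac{\dd\Q^0}{\dd\PP^\kappa}\propto e^{-(1-\beta/2)Y_T},\qquad \Gamma^\kappa_t=\E^{\Q^0}_t\Big[\int_t^TY_r\dd r\Big].
\]

\paragraph{Main results}
The first theorem treats the priced penalty.

\begin{theorem}\label{th1}
Let $\beta=1$. For each $\kappa\ge0$ there is a unique equilibrium. It satisfies $p_t=\pi^\kappa(t,X_t,B^2_t)$, where $\pi^\kappa$ is continuous, takes values in $[0,1]$ and does not depend on $x_0$. For $0\le\kappa<\kappa'$, the following hold.
\begin{enumerate}
\item[(i)] $\pi^{\kappa'}(t,x,b)>\pi^\kappa(t,x,b)$ for all $t<T$, $x>0$ and $b\in\R$.
\item[(ii)] Almost surely, $\int_0^te^{-\mu r}\cE_r^{-1}(\psi^{\kappa'}_r-\psi^\kappa_r)\dd r>0$ for all $t\in(0,T]$.
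\item[(iii)] For all $t\in(0,T]$ and $\delta\ge\mu$,
\[
\E\int_0^te^{-\delta r}\psi_r^{\kappa'}\dd r>\E\int_0^te^{-\delta r}\psi_r^{\kappa}\dd r .
\]
\end{enumerate}
\end{theorem}

When $\mu\le0$, part (iii) covers undiscounted emissions. The second theorem treats the original criterion of \cite{LT}.

\begin{theorem}\label{th2}
Let $\beta=0$. For each $\kappa\ge0$ there is an equilibrium with $p\le1$. There is a universal constant $C$ such that every such equilibrium satisfies
\begin{equation}\label{uniform}
0\le1-p_t\le C\sigma^2(T-t)\Big(1+\bar X_t+\E_t\int_t^TA_r\dd r\Big).
\end{equation}
\end{theorem}

The right-hand side of \eqref{uniform} does not involve $\kappa$. By \eqref{rule}, emissions therefore stay in a band of width $O(\sigma^2)$ however green the market is. The third theorem gives the direction in which they move.

\begin{theorem}\label{th3}
Let $\beta\in\{0,1\}$ and $0\le\kappa<\kappa'$, and fix all parameters except $\sigma$. For any choice of equilibria with $p\le1$ and every $t<T$,
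\[
\frac{\psi^{\kappa'}_t-\psi^\kappa_t}{\sigma^2}\longrightarrow\frac{E\,e^{\mu(T-t)}}{\alpha_t}\big(\Gamma^\kappa_t-\Gamma^{\kappa'}_t\big)\qquad\text{in $L^1(\PP)$ as }\sigma\to0,
\]
and the limit is almost surely strictly positive. Moreover, there is $\sigma_0>0$ such that for $0<\sigma<\sigma_0$ all such equilibria satisfy
\[
\E\int_0^T\psi^{\kappa'}_t\dd t>\E\int_0^T\psi^\kappa_t\dd t .
\]
\end{theorem}

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

We obtain $\pi^\kappa$ as $G_x$, where $G$ solves
\begin{equation}\label{HJB}
\partial_tG+\frac{\sigma^2x^2}2(G_{xx}-G_x^2)+\frac12(G_{bb}-G_b^2)+\frac A2G_x^2=0,\qquad G(T,x,b)=x-\kappa b .
\end{equation}
We split this equation into an averaging step and an optimization step, and show that both preserve the same inequalities (Lemmas \ref{heat} and \ref{opt}). We then pass to continuous time (Lemma \ref{limit}), construct the equilibrium (Lemma \ref{verif}) and prove its uniqueness (Lemma \ref{unique}). The strong maximum principle makes the comparison strict.

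We use two classical facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item A positive function on a product of totally ordered sets is log-supermodular if and only if its logarithm has increasing differences in each pair of variables. Products and marginals of such functions are log-supermodular \cite{KR}.
\end{itemize}
A one-dimensional Gaussian transition kernel has both properties. Hence Gaussian convolution in one coordinate preserves each of them.

Functions of $(x,b)$ will also be regarded as functions of $(s,b)$, where $s=\ln x$. Let $\mathcal G_\kappa$ be the set of smooth functions $G$ on $(0,\infty)\times\R$ such that $G+\kappa b$ is bounded below and
\begin{enumerate}
\item[(a)] $G$ is convex in $(s,b)$;
\item[(b)] $0<G_x\le1$ and $G_{xx}\le0$;
\item[(c)] $0\le G_{xb}\le\gamma G_x$.
\end{enumerate}
We write $G\preceq G'$ if $G_x\le G'_x$ and $G_b\ge G'_b$. Primes never denote derivatives. For $h>0$ and $c(b)=c_0e^{-\gamma b}$ with $c_0>0$, set $P_hf(x,b)=\E[f(x\cE_h,b+B^2_h)]$ and
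\[
\mathcal PG=-\ln P_he^{-G},\qquad \mathcal MG(x,b)=\max_{u\ge0}\Big\{G(x+u,b)-\frac{u^2}{2c(b)}\Big\}.
\]

\begin{lemma}\label{heat}
The operator $\mathcal P$ maps $\mathcal G_\kappa$ into itself. If $G\in\mathcal G_\kappa$, $G'\in\mathcal G_{\kappa'}$ and $G\preceq G'$, then $\mathcal PG\preceq\mathcal PG'$.
\end{lemma}

\begin{proof}
In the variables $(s,b)$, the operator $P_h$ is the composition of two one-dimensional Gaussian convolutions. Since $e^{-G}\le Ce^{\kappa b}$, the function $\mathcal PG$ is smooth and satisfies the required lower bound. Property (a) follows from the first classical fact.

\emph{Step 1: property (b).} Mixtures of functions that are log-convex in $x$ are log-convex in $x$, by H\"older's inequality. Thus $\mathcal PG$ is concave in $x$. Evaluating $G$ at $(x\cE_h,b+B_h^2)$, we also have
\[
0<(\mathcal PG)_x=\frac{\E[\cE_hG_xe^{-G}]}{\E[e^{-G}]}\le\frac{\E[\cE_he^{-G}]}{\E[e^{-G}]}\le1 ,
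\]
because $e^{-G}$ is a decreasing function of $\cE_h$ for fixed $B^2_h$.

\emph{Step 2: the order and the first inequality in (c).} Put $G^0=G$ and $G^1=G'$. The conditions $G_{xb}\ge0$, $G'_{xb}\ge0$ and $G\preceq G'$ say exactly that
\[
(y,b,i)\mapsto\exp\big(-G^i(e^{-y},b)\big)
\]
is log-supermodular on $\R^2\times\{0,1\}$. Each of the two convolutions preserves this property.

\emph{Step 3: the second inequality in (c).} It states that $e^{-\gamma b}G_s$ is nonincreasing in $b$. We show that this survives one convolution, with a Gaussian measure $\nu$ in a coordinate direction $v$ of the $(s,b)$-plane. The argument can then be repeated, since it uses only convexity and increasing differences, which each convolution preserves.

Denote the result of the convolution by $e^{-\hat G}$. Fix $s$ and $b_1<b_2$, and set
\[
f_i(w)=G((s,b_i)+wv),\qquad k_i(w)=e^{-\gamma b_i}G_s((s,b_i)+wv).
\]
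Let $m_i$ be the probability measure proportional to $e^{-f_i}\nu$. For either direction $v$, convexity and increasing differences imply that $k_1$ and $f_2-f_1$ are nondecreasing. In particular, $\dd m_2/\dd m_1$ is nonincreasing. Since $k_2\le k_1$,
\[
e^{-\gamma b_2}\hat G_s(s,b_2)=\int k_2\dd m_2\le\int k_1\dd m_2\le\int k_1\dd m_1=e^{-\gamma b_1}\hat G_s(s,b_1).\qedhere
\]
\end{proof}

\begin{lemma}\label{opt}
Lemma \ref{heat} also holds for $\mathcal M$. Moreover, for $G\in\mathcal G_\kappa$,
\begin{equation}\label{sandwich}
\frac c2(\mathcal MG)_x^2\le\mathcal MG-G\le\frac c2G_x^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (b), the maximizer is the unique solution $u>0$ of $u=cG_x(x+u,b)$. It is smooth by the implicit function theorem, and
\[
q:=(\mathcal MG)_x=G_x(x+u,b)=u/c\in(0,1].
\]
Concavity gives $uq\le G(x+u,b)-G(x,b)\le uG_x(x,b)$, which implies \eqref{sandwich} and the lower bound on $\mathcal MG+\kappa b$. Differentiating $q=G_x(x+cq,b)$ gives
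\[
q_x=\frac{G_{xx}}{1-cG_{xx}}\le0,\qquad q_b=\frac{G_{xb}-\gamma cqG_{xx}}{1-cG_{xx}}\in[0,\gamma q],
\]
with the derivatives of $G$ evaluated at $(x+u,b)$. This proves (b) and (c). It also shows that
\begin{equation}\label{umon}
1+u_x>0,\qquad u_b=c(q_b-\gamma q)\le0 .
\end{equation}

To prove (a), substitute $u=\eta e^{-\gamma b/2}$:
\[
\mathcal MG(e^s,b)=\sup_{\eta\ge0}\Big\{G(e^s+\eta e^{-\gamma b/2},b)-\frac{\eta^2}{2c_0}\Big\}.
\]
The map $(s,b)\mapsto\ln(e^s+\eta e^{-\gamma b/2})$ is convex, while $G$ is convex in $(s,b)$ and increasing in $s$. So $\mathcal MG$ is a supremum of convex functions of $(s,b)$.

Finally, let $G\preceq G'$. For $\theta\in[0,1]$, the function $G+\theta(G'-G)$ satisfies (b) and (c), so its maximizer $u^\theta$ satisfies \eqref{umon}. By the envelope theorem,
\[
(\mathcal MG'-\mathcal MG)(x,b)=\int_0^1(G'-G)\big(x+u^\theta(x,b),b\big)\dd\theta .
\]
The function $G'-G$ is nondecreasing in $x$ and nonincreasing in $b$. By \eqref{umon}, so is the integrand.
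\end{proof}

\begin{lemma}\label{limit}
Equation \eqref{HJB} has a solution $G$ that is smooth for $t<T$ and is continuous up to $t=T$, together with its spatial gradient. Each $G(t,\cdot)$ satisfies (a)--(c) with weak inequalities, and
\begin{equation}\label{gbound}
0\le g:=G+\kappa b+\tfrac12\kappa^2(T-t)\le x+Ce^{-\gamma b},
\end{equation}
with $C$ independent of $\sigma$. For $\kappa<\kappa'$, the solutions can be chosen so that $G(t,\cdot)\preceq G'(t,\cdot)$ for all $t$.
\end{lemma}

\begin{proof}
Let $h=T/n$ and $t_k=kh$. Define
\[
G^n_n=x-\kappa b,\qquad \tilde G^n_k=\mathcal PG^n_{k+1},\qquad G^n_k=\mathcal M\tilde G^n_k\quad\text{with }c=hA(t_k,\cdot).
\]
The terminal functions belong to $\mathcal G_\kappa$ and are increasing in $\kappa$ for $\preceq$. By Lemmas \ref{heat} and \ref{opt}, the same is true of all iterates.

In terms of $g$, the step $\mathcal P$ reads $g\mapsto-\ln\E^\kappa[e^{-g(x\cE_h,b+B^2_h)}]$. It preserves nonnegativity, and by Jensen's inequality its result is at most $\E^\kappa[g(x\cE_h,b+B^2_h)]$. The step $\mathcal M$ adds a quantity between $0$ and $hA/2$. Hence the iterates satisfy \eqref{gbound}, uniformly in $n$.

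Put $F^n_k=(e^{-\tilde G^n_k}-e^{-G^n_k})/h$. Then
\begin{equation}\label{duhamel}
e^{-G^n_k}=P_{T-t_k}e^{\kappa b-x}-h\sum_{j=k}^{n-1}P_{t_j-t_k}F^n_j ,
\end{equation}
and \eqref{sandwich} gives
\begin{equation}\label{Fbound}
\tfrac12Ae^{-G^n_k}(\partial_xG^n_k)^2\le F^n_k\le\tfrac12Ae^{-\tilde G^n_k}(\partial_x\tilde G^n_k)^2\le Ce^{(\kappa-\gamma)b}.
\end{equation}
Along a subsequence, common to $\kappa$ and $\kappa'$, the functions $e^{(\gamma-\kappa)b}F^n_{\lfloor t/h\rfloor}$ converge weakly-$*$ in $L^\infty$ to a limit $e^{(\gamma-\kappa)b}F$. The kernel of $P_r$ depends continuously on $r>0$ in $L^1$ with weight $e^{(\kappa-\gamma)b}$, and is bounded in that space for $r\le T$. By \eqref{duhamel}, for each $t<T$ both $\exp(-G^n_{\lfloor t/h\rfloor})$ and $\exp(-\tilde G^n_{\lfloor t/h\rfloor})$ therefore converge pointwise to
\[
w(t)=P_{T-t}e^{\kappa b-x}-\int_t^TP_{r-t}F(r)\dd r .
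\]
The function $w$ is positive by \eqref{gbound}. By the usual heat kernel estimates, $w$ and its spatial gradient are locally H\"older continuous up to $t=T$.

Set $G=-\ln w$. When differentiable convex functions converge pointwise to a differentiable function, their gradients converge \cite[Theorem 25.7]{Rock}. Thus \eqref{Fbound} gives $F=\frac12AwG_x^2$. Interior Schauder estimates \cite{LSU} now show that $w$ is smooth for $t<T$, and its equation is \eqref{HJB}. All the remaining properties are bounds or monotonicity properties of the functions and their gradients, so they pass to the limit.
\end{proof}

Differentiating \eqref{HJB}, we see that $\pi=G_x$ satisfies $\pi(T,\cdot)=1$ and
\begin{equation}\label{pieq}
\partial_t\pi+\frac{\sigma^2x^2}2\pi_{xx}+\frac12\pi_{bb}+\big(\sigma^2x+(A-\sigma^2x^2)\pi\big)\pi_x-G_b\pi_b=\sigma^2x\pi^2 .
\end{equation}
Properties (a) and (b) give $-1/x\le\pi_x\le0$, so $\pi$ is locally Lipschitz in $x$, uniformly in $(t,b)$.

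\begin{lemma}\label{verif}
The feedback $p_t=\pi(t,X_t,B^2_t)$ defines an equilibrium. Its density $\zeta_T=\dd\Q/\dd\PP^\kappa$ satisfies $\E^\kappa[\zeta_T\ln\zeta_T]\le g(0,x_0,0)$. Under $\Q$, the process $B^1$ has drift $-\sigma X_tp_t$ and the process $B^2$ has nonnegative drift.
\end{lemma}

\begin{proof}
The process $N=X/\cE$ is defined path by path by
\begin{equation}\label{ode}
\dot N_t=A_t\cE_t^{-1}\pi(t,N_t\cE_t,B^2_t),\qquad N_0=x_0 .
\end{equation}
Write $g(t)$ for $g(t,X_t,B^2_t)$ and put $\zeta_t=e^{g(0)-g(t)+K_t}$. By It\^o's formula and \eqref{HJB},
\[
\dd\zeta_t=-\zeta_t\big(\sigma X_tp_t\dd B^1_t+g_b\,(\mathrm dB^2_t-\kappa\dd t)\big).
\]
So $\zeta$ is a $\PP^\kappa$-local martingale on $[0,T)$. By \eqref{pieq}, so is $\zeta p\cE$.

Let $\tau_n$ be the minimum of $(T-1/n)^+$ and the exit time of $(\ln X,B^1,B^2)$ from the ball of radius $n$. Let $\dd\Q_n=\zeta_{\tau_n}\dd\PP^\kappa$. Since $\mathrm d(Xp)=N\dd(p\cE)+2\dd K$, we have
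\[
\E^{\Q_n}[X_{\tau_n}p_{\tau_n}]\ge2\,\E^{\Q_n}[K_{\tau_n}].
\]
Also $g\ge xg_x$, because $g$ is nonnegative and concave in $x$. Therefore
\[
\E^\kappa[\zeta_{\tau_n}\ln\zeta_{\tau_n}]=g(0)+\E^{\Q_n}[K_{\tau_n}-g(\tau_n)]\le g(0).
\]
The sequence $(\zeta_{\tau_n})$ is thus uniformly integrable. Its limit $\zeta_T=e^{g(0)-X_T+K_T}$ defines a probability measure $\Q$, and the entropy bound follows from Fatou's lemma.

By Girsanov's theorem, the drifts of $B^1$ and $B^2$ under $\Q$ are $-\sigma Xp\le0$ and $\kappa-g_b$. The second is nonnegative: $g$ is convex in $b$ and bounded as $b\to+\infty$, so $g_b\le0$. Consequently, for $r\le t$, the ratios $\cE_{r,t}$ and $A_t/A_r$ are dominated by the corresponding ratios of geometric $\Q$-Brownian motions. Together with the entropy bound, this proves admissibility. It also shows that $p\cE$ is a true $\Q$-martingale. Since $p_T=1$, we obtain $p_t=\E^\Q_t[\cE_{t,T}]$, and \eqref{FP} holds.
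\end{proof}

\begin{lemma}\label{unique}
For $\beta=1$ there is at most one equilibrium.
\end{lemma}

\begin{proof}
Let $(\Q,p)$ and $(\tilde\Q,\tilde p)$ be equilibria with the same $\kappa$. By \eqref{explicit},
\[
U:=X_T-K_T=x_0\cE_T+\frac12\int_0^TA_t\big(\cE_{t,T}^2-(\cE_{t,T}-p_t)^2\big)\dd t ,
\]
and similarly for $\tilde U$. Admissibility and $p_t=\E_t^\Q[\cE_{t,T}]$ give
\[
\E^\Q[U-\tilde U]=\frac12\E^\Q\int_0^TA_t(p_t-\tilde p_t)^2\dd t=:d\in[0,\infty].
\]
By Jensen's inequality, $\E^\kappa[e^{-\tilde U}]/\E^\kappa[e^{-U}]=\E^\Q[e^{U-\tilde U}]\ge e^d$. Exchanging the two equilibria shows that this ratio is at most $1$. Hence $d=0$, so $p=\tilde p$ and $\Q=\tilde\Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Existence and uniqueness follow from Lemmas \ref{verif} and \ref{unique}. These lemmas apply to any starting point $(t,x,b)$, so $\pi^\kappa=G_x$ does not depend on the subsequence used in Lemma \ref{limit}.

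\emph{Part (i).} Write $\pi=\pi^\kappa$, $\pi'=\pi^{\kappa'}$ and $v=\pi'-\pi$. By Lemma \ref{limit}, we have $v\ge0$, $G'_b\le G_b$ and $\pi_b\ge0$. Subtracting the two equations \eqref{pieq} gives
\[
\partial_tv+\frac{\sigma^2x^2}2v_{xx}+\frac12v_{bb}+c_1v_x+c_2v_b+c_3v=(G'_b-G_b)\pi_b\le0 ,
\]
with locally bounded coefficients $c_i$. Suppose that $v$ vanishes at a point with time coordinate $t_0<T$. By the parabolic strong maximum principle, $v=0$ for all $t\in[t_0,T)$. Hence $(G'_b-G_b)\pi_b=0$ for these times.

At $t=T$ we have $G'_b-G_b=\kappa-\kappa'<0$ and $\pi=1$. By continuity, there is an open box near $t=T$ on which $\pi_b=0$ and $\pi>0$. Differentiating \eqref{pieq} in $b$ on this box gives $\gamma A\pi\pi_x=0$, so $\pi$ depends only on $t$ there. Equation \eqref{pieq} then reads $\partial_t\pi=\sigma^2x\pi^2$. This is impossible, because only the right-hand side depends on $x$.

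\emph{Part (ii).} Part (i) and comparison for \eqref{ode} give $N^{\kappa'}_t>N^\kappa_t$ for all $t\in(0,T]$. By \eqref{rule},
\[
N_t^\kappa=x_0+\frac{\gamma^*\E[E^2]e^{\mu T}}{E}\int_0^te^{-\mu r}\cE_r^{-1}\psi^\kappa_r\dd r ,
\]
and the claim follows.

\emph{Part (iii).} We have just shown that $X_t^{\kappa'}>X^\kappa_t$. Since $X\le\bar X$, the stochastic integral in \eqref{FP} is a $\PP$-martingale, and
\[
\E[X^\kappa_t]=x_0+\frac{\gamma^*\E[E^2]e^{\mu T}}{\E[E]}\,\E\int_0^te^{-\mu r}\psi_r^\kappa\dd r .
\]
This proves the case $\delta=\mu$ for every $t$. The general case follows by integration by parts against the positive nonincreasing function $e^{-(\delta-\mu)r}$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}\label{pf2}

In this section $\beta=0$. We first construct an equilibrium by a fixed point argument on feedback functions. We then prove \eqref{uniform}, without assuming that the equilibrium is Markovian.

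\begin{lemma}
There is an equilibrium with $p\le1$.
\end{lemma}

\begin{proof}
We work in the variables $(t,s,b)$. Let $|\pi|_R$ be the Lipschitz constant of $\pi$ on $[0,T]\times[-R,R]^2$ for the parabolic distance. Take $\pi$ with values in $[0,1]$ and $|\pi|_R<\infty$ for all $R$. Start the state equation at $(t,x,b)$ with feedback $\pi$, and define
\[
z(t,x,b)=\E^\kappa[e^{-X_T}],\qquad u(t,x,b)=\E^\kappa[\cE_{t,T}e^{-X_T}],\qquad \Phi(\pi)=u/z .
\]
By Girsanov's theorem, $u$ is the expectation of $e^{-X_T}$ for the state equation with the additional drift $\sigma^2X$. Pathwise comparison gives $0<u\le z\le1$. Moreover, $z$ is bounded below by the positive continuous function that corresponds to $\pi\equiv1$.

Both $z$ and $u$ solve backward Kolmogorov equations with the smooth terminal value $\exp(-e^s)$. Their second order part is $\frac12(\sigma^2\partial_{ss}+\partial_{bb})$. Their drifts are locally H\"older continuous and are locally bounded independently of $\pi$. We apply the local $W^{1,2}_q$ estimates up to the terminal time and the parabolic Sobolev embedding, with $q>4$ \cite[Chapters II and IV]{LSU}. They give $|\Phi(\pi)|_R\le L_R$, with constants $L_R$ independent of $\pi$.

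The set $\{\pi:0\le\pi\le1,\ |\pi|_R\le L_R\text{ for all }R\in\mathbb N\}$ is nonempty, convex and compact for locally uniform convergence, and $\Phi$ maps it into itself. On this set $\Phi$ is continuous, by Gronwall's lemma for \eqref{ode} and dominated convergence. The Schauder--Tychonoff theorem yields a fixed point. By the Markov property and Bayes' formula, it solves \eqref{FP}. Admissibility holds because $\dd\Q/\dd\PP^\kappa$ is bounded.
\end{proof}

\begin{lemma}
Every equilibrium with $p\le1$ satisfies \eqref{uniform}.
\end{lemma}

\begin{proof}
Fix $t$. In this proof all measures are conditioned on $\cF^0_t$, all norms are taken under $\Q$, and $C$ denotes universal constants. Put
\[
\varepsilon=\sigma\sqrt{T-t},\qquad I=X_t+\int_t^TA_r\dd r,\qquad k=1+\E[I],\qquad L=\sup_{t\le r\le T}(-\ln p_r).
\]
Since $X_t\le\bar X_t$, it suffices to show that $1-p_t\le Ck\varepsilon^2$. We may assume $k\varepsilon^2\le1$. By Jensen's inequality,
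\begin{equation}\label{jensen}
0\le-\ln p_r\le\varepsilon^2/2-\sigma\E^\Q_r[B^1_T-B^1_r].
\end{equation}

\emph{Step 1: moment bounds.} Since $p\le1$ and $\kappa\ge0$, we have $\E^\kappa[X_T]\le\E^\kappa[I]\le k$. Jensen's inequality then gives $\dd\Q/\dd\PP^\kappa\le e^{k-X_T}$. In particular $\E^\Q[e^{X_T}]\le e^k$, so $\|X_T\|_4\le Ck$.

Let $B^*=\sup_{t\le r\le T}|B^1_T-B^1_r|$. By \eqref{jensen}, $e^{8L}\le e^4\sup_r(\E^\Q_r[e^{4\sigma B^*}])^2$. Doob's inequality, H\"older's inequality with exponent $k$, and the reflection principle give
\[
\E^\Q[e^{8L}]\le C\,\E^\Q[e^{8\sigma B^*}]\le C\big(e^k\,\E^\kappa[e^{8k\sigma B^*}]\big)^{1/k}\le Ce^{32k\varepsilon^2}\le C .
\]

\emph{Step 2: entropy controls prices.} The conditional density of $\Q^0$ with respect to $\PP^\kappa$ is proportional to $e^{-I}$, which involves only $B^2$. So $B^1$ is a Brownian motion under $\Q^0$. Let $H$ be the relative entropy of $\Q$ with respect to $\Q^0$. It is finite, because $\ln(\mathrm d\Q/\mathrm d\Q^0)$ equals $I-X_T$ up to a constant. By the entropy formula for a Girsanov transformation \cite{Follmer}, the drift $\theta$ of $B^1$ under $\Q$ satisfies $\E^\Q\int_t^T\theta_r^2\dd r\le2H$. Now \eqref{jensen} and Doob's inequality give
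\begin{equation}\label{LH}
\|L\|_2\le\frac{\varepsilon^2}2+2\sigma\Big\|\int_t^T|\theta_r|\dd r\Big\|_2\le\frac{\varepsilon^2}2+2\varepsilon\sqrt{2H}.
\end{equation}

\emph{Step 3: prices control entropy.} Adding the reverse relative entropy to $H$ cancels the normalizing constants, so
\[
H\le\E^\Q[I-X_T]+\E^{\Q^0}[X_T-I].
\]
The last term equals $\E^{\Q^0}\int_t^TA_r(p_r-1)\dd r\le0$. For the first, we use $p_r=\E_r^\Q[\cE_{r,T}]$ and \eqref{explicit}:
\[
\E^\Q[I]=\E^\Q\Big[\frac{X_t\cE_{t,T}}{p_t}+\int_t^T\frac{A_r\cE_{r,T}}{p_r}\dd r\Big]\le\E^\Q[e^{2L}X_T].
\]
By Step 1,
\[
H\le\E^\Q[X_T(e^{2L}-1)]\le2\|X_T\|_4\|e^{2L}\|_4\|L\|_2\le Ck\|L\|_2 .
\]
Substituting in \eqref{LH} gives $\|L\|_2\le\varepsilon^2/2+C\varepsilon(k\|L\|_2)^{1/2}$, and hence $\|L\|_2\le Ck\varepsilon^2$. Since $1-p_t\le-\ln p_t\le\|L\|_2$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}\label{pf3}

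We identify the limit of $(1-p_t)/\sigma^2$ and then show that it decreases with $\kappa$. Throughout, $\sigma\le1$ and constants do not depend on $\sigma$.

\begin{lemma}\label{expansion}
For equilibria with $p\le1$, the variables $(1-p_t)/\sigma^2$ are bounded in $L^q(\PP)$ for every $q<\infty$, uniformly in $t$ and $\sigma$. For each $t$, they converge in probability to $\Gamma^\kappa_t$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
For $\beta=0$ the bound follows from \eqref{uniform}. For $\beta=1$, the drift of $B^1$ found in Lemma \ref{verif} gives
\begin{equation}\label{premium}
\frac{1-p_t}{\sigma^2}=\E^\Q_t[F],\qquad F=\int_t^T\cE_{t,r}X_rp_r\dd r .
\end{equation}
By \eqref{explicit} and the domination established in the proof of that lemma, $\E_t^\Q[F]\le C(\bar X_t+A_t)$ and $\E^\Q[F^2]\le C$. This proves the bound in this case too.

The same moment bounds hold under $\PP^\kappa$. The state equation therefore gives, in every $L^q(\PP^\kappa)$ and uniformly in $r$,
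\begin{equation}\label{Xexp}
X_r=Y_r+\sigma\int_0^rY_v\dd B^1_v+O(\sigma^2).
\end{equation}

\emph{The case $\beta=0$.} Since $X_T$ and $Y_T$ are positive, \eqref{Xexp} implies
\[
e^{-X_T}=e^{-Y_T}\Big(1-\sigma\int_0^TY_r\dd B^1_r\Big)+O(\sigma^2).
\]
The process $Y$ is independent of $B^1$, so $\E_t^\kappa[(1-\cE_{t,T})e^{-Y_T}]=0$. Also $1-\cE_{t,T}=-\sigma(B^1_T-B^1_t)+O(\sigma^2)$. Conditioning on $B^2$ and using It\^o's isometry, we obtain
\[
\E^\kappa_t[(1-\cE_{t,T})e^{-X_T}]=\sigma^2\,\E^\kappa_t\Big[e^{-Y_T}\int_t^TY_r\dd r\Big]+O(\sigma^3).
\]
The left-hand side is $(1-p_t)\E_t^\kappa[e^{-X_T}]$, and $\E_t^\kappa[e^{-X_T}]\to\E_t^\kappa[e^{-Y_T}]>0$ in probability. The claim follows.

\emph{The case $\beta=1$.} In probability, $e^{-X_T+K_T}\to e^{-(x_0+Y_T)/2}$ and $F\to\int_t^TY_r\dd r$. By Lemma \ref{verif} and \eqref{gbound}, the densities $\zeta_T\ge e^{-X_T+K_T}$ are uniformly integrable under $\PP^\kappa$. So are the variables $\zeta_TF$, by the Cauchy--Schwarz inequality and $\E^\kappa[\zeta_TF^2]\le C$. Hence $e^{-X_T+K_T}$ and $e^{-X_T+K_T}F$ converge in $L^1(\PP^\kappa)$. Bayes' formula in \eqref{premium} gives the claim.
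\end{proof}

\begin{lemma}\label{monotone}
For $t<T$, the map $\kappa\mapsto\Gamma^\kappa_t$ is almost surely strictly decreasing.
\end{lemma}

\begin{proof}
We have $\Gamma^\kappa_t=(T-t)Y_t+\int_t^T(T-r)\E^{\Q^0}_t[A_r]\dd r$. Differentiating the density of $\Q^0$ gives
\[
\partial_\kappa\E^{\Q^0}_t[A_r]=\operatorname{Cov}^{\Q^0}_t(A_r,B^2_T).
\]
Under $\Q^0$, the process $B^2$ is a Doob transform of a killed Brownian motion. It is therefore a continuous strong Markov process whose law, from any starting point, is equivalent to Wiener measure. Start two independent copies at time $r$ from $b<b'$, and let them coalesce when they meet. They remain ordered, and with positive probability they never meet. Hence $m(b)=\E^{\Q^0}[B^2_T\mid B^2_r=b]$ is strictly increasing.

The covariance above is that of $A(r,B^2_r)$ and $m(B^2_r)$. For $r>t$ it is strictly negative, because $A(r,\cdot)$ is strictly decreasing and $B^2_r$ is conditionally nondegenerate.
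\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The first assertion follows from \eqref{rule} and Lemmas \ref{expansion} and \ref{monotone}. The bounds in Lemma \ref{expansion} are uniform in $t$, so $\sigma^{-2}\E\int_0^T(\psi^{\kappa'}_t-\psi^\kappa_t)\dd t$ has a strictly positive limit. This holds along every sequence of equilibria with $\sigma\to0$, which gives a threshold $\sigma_0$ valid for all of them.
\end{proof}

\section{Examples and illustrations}\label{examples}

\paragraph{Impact of commitment}
The reduction reported in \cite{LT} is numerical, but it can be verified exactly in a case that isolates its source. Take $\beta=0$ and $\sigma=0$, so that $p\equiv1$. Without commitment, \eqref{rule} shows that emissions do not depend on $\kappa$.

With commitment, $\psi_t=\xi_t\hat\psi_t$ and $X_T=x_0+\int_0^Ta_t\xi_t/\alpha_t\dd t$, where $a_t=A_t\alpha_t$ is deterministic. For $\kappa=\gamma$, the choice $\xi=\alpha_T$ makes $X_T=x_0+\int_0^Ta_t\dd t$ constant. It therefore solves \eqref{clearing}, and it is the unique equilibrium of \cite[Theorem 1]{LT}. For $\kappa=0$, the density $\xi$ is a decreasing function of $X_T$, so
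\[
\E[X_T]\ge\E[\xi X_T]=x_0+\int_0^Ta_t\,\E[\xi_t^2/\alpha_t]\dd t>x_0+\int_0^Ta_t\dd t .
\]
The last step is the Cauchy--Schwarz inequality. It is strict because equality would force $\xi_t=\alpha_t$ for all $t$, making $X_T$ constant and $\xi=1$, a contradiction.

Thus, with commitment, raising $\kappa$ from $0$ to $\gamma$ strictly lowers $\E\int_0^Te^{-\mu t}\psi_t\dd t$, although the price $p$ of productive capital does not move. In this example the whole reduction comes from the factor $\xi_t$.

\paragraph{Impact of a large risk premium}
Theorem \ref{th1}(i) does not extend to the unpriced penalty for all parameters. Firms produce more after bad productivity shocks, so future production partly insures investors. When the market is large relative to their risk tolerance, this effect can dominate.

\begin{proposition}\label{counter}
Let $\beta=0$, and fix $T,\mu,\gamma^*,\sigma$ and $0\le\kappa<\kappa'$. There are values of $\E[V]$, $\gamma$ and $\E[E^2]$ for which all equilibria with $p\le1$ satisfy $\psi_0^{\kappa'}<\psi^\kappa_0$.
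\end{proposition}

\begin{proof}
Write $A=\epsilon\bar A$, with $\epsilon=\gamma^*\E[E^2]$. Let $\mathbb S$ be the probability measure with $\dd\mathbb S/\dd\PP\propto e^{-x_0\cE_T}$, and put $q_r=\E^{\mathbb S}_r[\cE_{r,T}]\in(0,1]$. As $\epsilon\to0$, we have $X_T\to x_0\cE_T$, and hence $p_r\to q_r$ in probability. Expanding $e^{-X_T}$ by means of \eqref{explicit} gives
\begin{equation}\label{smallA}
p_0=q_0-\epsilon\int_0^T\E^\kappa[\bar A_r]\,\chi(r)\dd r+o(\epsilon),\qquad \chi(r)=\operatorname{Cov}^{\mathbb S}(\cE_T,q_r\cE_{r,T}),
\end{equation}
uniformly over the equilibria considered. The function $\chi$ is continuous and does not depend on $\gamma$ or $\kappa$.

Under $\mathbb S$, the drift of $B^1$ is $-\sigma x_0\cE_rq_r$. As $\tau=T-r\to0$, It\^o's formula therefore gives, in $L^m(\mathbb S)$ for every $m<\infty$,
\[
q_r=1-\sigma^2\tau x_0\cE_T+o(\tau),\qquad \E^{\mathbb S}_r[\cE_{r,T}^2]=1+\sigma^2\tau(1-2x_0\cE_T)+o(\tau).
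\]
Using $\E^{\mathbb S}[\cE_rq_r]=q_0$ and $\partial_{x_0}q_0=-\operatorname{Var}^{\mathbb S}(\cE_T)$, we find
\[
\chi(r)=\E^{\mathbb S}[\cE_rq_r\cE_{r,T}^2]-q_0\E^{\mathbb S}[q_r^2]=\sigma^2\tau\,(q_0+2x_0\partial_{x_0}q_0)+o(\tau).
\]
The expression in parentheses is negative for some $x_0$. Otherwise $\sqrt{x_0}\,q_0$ would be nondecreasing, and $-\ln\E[e^{-x_0\cE_T}]$, whose derivative is $q_0$, would grow at least like $\sqrt{x_0}$. But $\E[e^{-x_0\cE_T}]\ge e^{-1}\PP(\cE_T\le1/x_0)$, so this function is $O(\ln^2x_0)$.

Fix such an $x_0$, so that $\chi<0$ on some interval $[T-\eta,T)$. Consider the positive weight
\[
\omega(r)=\E^\kappa[\bar A_r]-\E^{\kappa'}[\bar A_r]=e^{2\mu(T-r)+\gamma^2r}\big(e^{-\gamma\kappa r}-e^{-\gamma\kappa'r}\big),\qquad r>0.
\]
For $\gamma\ge1$, it is at most $Ce^{\gamma^2(T-\eta)}$ on $[0,T-\eta]$, and at least $C^{-1}e^{\gamma^2(T-\eta/2)-\gamma\kappa T}$ on $[T-\eta/2,T]$. Hence $\int_0^T\omega\chi\dd r<0$ for large $\gamma$. For such a $\gamma$ and small $\epsilon$, \eqref{smallA} gives $p_0^{\kappa'}<p_0^\kappa$.
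\end{proof}

\section{Conclusion}\label{conclusion}

In the quadratic, lognormal specification of \cite{LT}, the effect of green investors depends on whether firms can commit and on who bears the penalty. If shareholders bear it, green beliefs raise the price of productive capital and the emission rate in every state. If it is unpriced and firms cannot commit, then in equilibria with a nonnegative risk premium the effect is at most of order $\sigma^2$, and it is an increase when $\sigma$ is small. These conclusions concern investors who differ only in their beliefs about policy, and do not cover exclusion or engagement.

We have not proved uniqueness in the unpriced regime. In the priced regime with $\mu>0$, we have determined the effect on undiscounted total emissions only for small $\sigma$. A natural next step is to study equilibria with finitely many revision dates, and to find how long firms must commit for green investors to lower emissions.

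\end{document}
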